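# Learn Wide Sparse Networks with Random Output Weights from Label Description Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label Distribution Learning (LDL) reveals the highest label of an instance together with the description degrees of the rest labels. We show that these degrees make a class of neural networks learnable in polynomial time, even when they are noisy and the labels are far fewer than the hidden units.

Consider a softmax ReLU network with $m$ labels, one hidden layer, polynomially bounded weights and inputs, and polynomially many hidden units. Suppose that the activations lie in $[0,1]$ and at most $m^{1-c}$ of them are nonzero on each instance, for a constant $c>0$. If the output weights are independent Gaussians, our method LDL-MM learns the logits under every input distribution, up to an $m^{-\Omega(1)}$ fraction of their scale. It tolerates zero-mean noise as large as the logits. If the activations are 0 or 1, an arbitrary output layer with a small Gaussian perturbation is learned to any fixed inverse polynomial accuracy. Assuming local pseudorandom generators, this last class is hard to learn from highest labels. The algorithms extend to fixed depth when every layer feeds the output and the weights between hidden units have bounded $L_1$-norm.

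## 1 Introduction

Label Distribution Learning (LDL) [Geng, 2016] supervises a learner with one description degree per label. The same supervision arises when a student model is trained on the output probabilities of a teacher [Hinton *et al.*, 2015]. In classification, only the label of largest degree is needed at test time. It is therefore natural to ask what the other degrees are for.

Wang and Geng [2021] split a label distribution into the **highest label** and the **rest label description degrees**, and argue that a learner needs both. Their theorems are upper bounds on the error of a fitted model, so they do not exhibit a problem that the rest degrees make solvable. Statistically, highest labels often suffice: they give fast rates for finite model classes [Joshi *et al.*, 2026] and for classes of small metric entropy [Dewasurendra, 2026]. These methods maintain weights over a whole class or a cover of it, which leaves open the **computational** value of the rest degrees.

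For ReLU networks, this value is poorly understood. With one output, distribution-free learning is hard for any unbounded number of hidden units [Daniely and Vardi, 2021], and the general algorithm of Goel *et al.* [2017] takes time exponential in the inverse accuracy. With many outputs, Bakshi *et al.* [2019] and Ge *et al.* [2019] obtain polynomial time for Gaussian or symmetric inputs. They also need at least as many outputs as hidden units. Recent work removes this restriction for positive output weights, still under Gaussian inputs [Diakonikolas *et al.*, 2026].

A classifier usually has many more hidden units than labels. Its logits then do not determine the hidden units linearly. If few units are active at once, however, they can be stored in **superposition** [Elhage *et al.*, 2022]: each can be read approximately by a linear probe, with interference from the others. Sparsity alone does not give efficient learning. Awasthi *et al.* [2024] learn sparsely activated scalar networks in quasi-polynomial time under the uniform distribution, and prove lower bounds for general distributions. Nor can we simply find the probes. Dictionary learning reaches nearly linear sparsity [Barak *et al.*, 2015], but it needs distributional assumptions, without which the probes may not be identifiable.

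We propose LDL-MM, which learns by **moment matching** and never identifies a probe or a weight. For each instance, it predicts a table of low-degree moments of the logits. The table need not come from a distribution, but along any single direction it obeys every polynomial inequality that a distribution obeys. A hidden unit involves only one direction, so this is enough.

The paper makes three contributions.

- For any bounded data distribution, one efficiently learned predictor recovers all ReLU units that linear probes can approximately read from the logits. Its error bound does not depend on the dimensions or on the number of units (Theorems 1 and 2).
- Sparse networks with Gaussian or Gaussian-perturbed output weights are learnable from noisy label distributions, to the accuracies stated in Theorems 3 and 4. The number of labels need only exceed the number of *active* units by a small power. To our knowledge, no polynomial-time distribution-free guarantee was known for these networks.
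- Under a standard cryptographic assumption, highest labels do not suffice for the perturbed class (Theorem 5).

The work is theoretical, and the exponents in the running times are large constants. For real-valued activations, the error in Theorem 3 decreases with $m$ and is not arbitrarily small at a fixed $m$.

## 2 Preliminaries

### 2.1 Notations

Instances $x\in\mathbb R^q$ include a constant coordinate, and the labels are $[m]=\{1,\dots,m\}$. We write $\sigma(t)=\max\{0,t\}$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$ for a scalar random variable $X$. Let $\mathcal Z\subset\mathbb R^m$ be the space of vectors with zero sum, and let $\Pi$ be the orthogonal projection onto it.

Throughout, $c\in(0,1)$ and the integer $C\ge1$ are constants. Statements about networks hold for all sufficiently large $m$, and $o(1)$ refers to $m\to\infty$.

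### 2.2 LDL and Classification

The label distribution of $x$ is $D(x)=\mathrm{softmax}(z^*(x))$, with **logits** $z^*(x)\in\mathcal Z$. It is also the conditional law of the true label. A training instance is annotated with $\mathrm{softmax}(z^*(x)+\xi)$, where the noise $\xi\in\mathcal Z$ may depend on $x$. Taking logarithms and centering, the learner observes
$$z=z^*(x)+\xi .$$
A predictor $\hat z$ defines the classifier $f(x)=\arg\max_y\hat z_y(x)$. Its **excess risk** is its error probability minus the Bayes error, and satisfies
$$\text{excess risk}\le\mathbb E\|\mathrm{softmax}(\hat z)-D\|_1\le\mathbb E\|\hat z-z^*\|_\infty. \tag{1}$$
The first step is the plug-in bound [Wang and Geng, 2019]. For the second, the derivative of softmax in a direction $v$ has $L_1$-norm equal to a mean absolute deviation of the entries of $v$, which is at most $\|v\|_\infty$.

### 2.3 Wide Sparse Networks

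A network has $k$ hidden units, arranged in layers:
$$h_j=\sigma(t_j),\qquad t_j=w_j\cdot x+\sum_{i\text{ in earlier layers}}b_{ji}h_i,\qquad z^*=\Pi Vh .$$

**Definition 1.** A network with an input distribution is *$(c,C)$-sparse* if the following hold almost surely.

1. The quantities $q$, $k$, $\|x\|$ and $\|w_j\|$ are at most $m^C$. There are at most $C$ layers, $\sum_i|b_{ji}|\le C$, and $h_j\le1$.
2. At most $s$ entries of $h(x)$ are nonzero, where $1\le s\le m^{1-c}$.

With one hidden layer there are no weights $b_{ji}$, and this is the usual architecture.

**Definition 2.** The output layer is *$\lambda$-random* if $V=V_0+\lambda G$, where $G$ has independent standard Gaussian entries, the entries of $V_0$ are at most $\lambda m^C$ in absolute value, and almost surely
$$\|\Pi V_0h(x)+\xi\|\le\lambda m^{1-c/2}. \tag{2}$$
The hidden units, $V_0$ and the law of $(x,\xi)$ are fixed first. Then $G$ is drawn once, and the examples are drawn independently. The learner knows $c$, $C$ and $\lambda$.

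The matrix $\lambda G$ contributes a term of standard deviation at most $\lambda\sqrt s$ to each logit. Condition (2) allows everything else to have root mean square $\lambda m^{(1-c)/2}$, which is at least as large.

## 3 The LDL-MM Method

We first describe what the method predicts. We then state what it learns about hidden units, and finally give the training procedure. All proofs appear in the **Supplementary Material**.

### 3.1 Predict Moments of the Logits

Let the examples be pairs $(\phi,z)$, where $\phi\in\mathbb R^{q'}$ is a feature vector and $\|\phi\|,\|z\|\le\Lambda$ for some $\Lambda\ge1$. Fix an integer $N$. Let $\mathcal K$ be the set of linear functionals $\mathcal M$ on polynomials of degree at most $2N$ in $\zeta\in\mathbb R^m$ such that
$$\mathcal M[1]=1,\qquad \mathcal M[P^2]\ge0\ \text{ if }\deg P\le N,\qquad \mathcal M[(1+\|\zeta\|^2)^N]\le(2\Lambda)^{2N}.$$
These are the pseudo-expectations of the moment hierarchy [Lasserre, 2001]. The set $\mathcal K$ is convex and contains evaluation at each observed $z$.

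A nonnegative univariate polynomial is a sum of squares. Hence, for $\mathcal M\in\mathcal K$, $u\in\mathbb R^m$ and a univariate polynomial $g$ of degree at most $2N$,
$$g\ge0\text{ on }\mathbb R\quad\Longrightarrow\quad\mathcal M[g(u\cdot\zeta)]\ge0. \tag{3}$$

LDL-MM learns a map $\phi\mapsto\mathcal M_\phi\in\mathcal K$ and predicts $\hat z(\phi)=\mathcal M_\phi[\zeta]$. Training makes $\mathbb E\,\mathcal M_\phi[\Psi(\phi,\zeta)]$ close to $\mathbb E\,\Psi(\phi,z)$, where
$$\Psi(\phi,z)=(1,\phi)^{\otimes2N}\otimes(1,z)^{\otimes2N}.$$
This is a relaxed form of outcome indistinguishability [Dwork *et al.*, 2021]. Hazan and Ma [2016] earlier used sum-of-squares relaxations to compress data without recovering a dictionary.

### 3.2 Learn the Hidden Units

The value $\sigma(t)$ is the larger root of $a\mapsto a(a-t)$. The same quadratic underlies semidefinite verification of a known network [Raghunathan *et al.*, 2018]. We build from it a test polynomial that is very flat at both roots and prefers the larger one. Flatness makes the test insensitive to interference.

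**Theorem 1.** *Let $\alpha,\beta$ be positive even integers, $N=\alpha+\beta$, and $\epsilon,\delta\in(0,1)$. For any distribution with $\|\phi\|,\|z\|\le\Lambda$, LDL-MM returns a predictor with $\|\hat z\|\le2\Lambda$. Training and prediction take time polynomial in $((q'+m)\Lambda/\epsilon)^N$ and $1/\delta$. With probability at least $1-\delta$,*
$$\mathbb E\|\hat z\|^2\le\mathbb E\big\|\mathbb E[z\mid\phi]\big\|^2+\epsilon, \tag{4}$$
*and, simultaneously for all $u,w$ of norm at most $\Lambda$,*
$$\|u\cdot\hat z-\sigma(t)\|_{L_N}\le10\max\Big\{\epsilon,\ \big\|(\sigma(t)+e)^\alpha(\sigma(-t)+e)^\beta\big\|_{L_2}^{1/N}\Big\}, \tag{5}$$
*where $t=w\cdot\phi$ and $e=|u\cdot z-\sigma(t)|$.*

For example, let $|t|\le1$, $e\le\rho\le1$ and $\alpha=\beta$. Then the right side of (5) is at most $10\max\{\epsilon,\sqrt{2\rho}\}$, whatever the dimensions. A large constant $N$ pays for a union bound over polynomially many units. Taking $\alpha$ larger than $\beta$ handles very negative pre-activations.

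For deeper networks, we run $C$ stages on fresh examples. Stage $l$ uses the features $\phi=(x,\hat z^{(l-1)}(x))$, with $\hat z^{(0)}=0$.

**Theorem 2.** *For all $c,C$ there is $c_1\in(0,c]$ with the following property. For every constant $p\ge1$ there are a constant $p'\ge p$ and parameters for which staged LDL-MM runs in polynomial time and satisfies this guarantee. Suppose that item 1 of Definition 1 holds, that $\|z\|\le m^C$, and that there are vectors $u_j$ of norm at most $m^C$ with*
$$\|u_j\cdot z-h_j\|_{L_{p'}}\le m^{-c}\quad\text{for all }j.$$
*Then, with probability $1-o(1)$, (4) holds with $\epsilon=1/m$ and $\phi=x$, and*
$$\|u_j\cdot\hat z-h_j\|_{L_p}\le m^{-c_1}\quad\text{for all }j.$$

Theorem 2 uses neither sparsity nor randomness. Any probes that read the units from the logits also read them from the prediction, although the learner never sees those probes. Boix-Adserà [2024] used a related linear representation hypothesis to distill networks into decision trees.

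### 3.3 Optimization

Set
$$K=(2\Lambda)^{4N},\qquad\eta=\tfrac13\Big(\frac{\epsilon}{2\Lambda}\Big)^{2N},\qquad\gamma=\frac{\eta}{12K^2},\qquad n=\Big\lceil\frac{8K^3}{\eta^3\delta}\Big\rceil .$$
Given a parameter tensor $\Theta$ and features $\phi$, let $\mathcal M_{\Theta,\phi}\in\mathcal K$ be the output of a fixed deterministic solver that maximizes
$$\gamma\,\big\langle\Theta,\mathcal M[\Psi(\phi,\zeta)]\big\rangle-\tfrac12\|\mathcal M[\zeta]\|^2 \tag{6}$$
to additive accuracy $\gamma^2$. Starting from $\Theta_1=0$, process $n$ examples by
$$\Theta_{i+1}=\Theta_i+\Delta_i,\qquad\Delta_i=\Psi(\phi_i,z_i)-\mathcal M_{\Theta_i,\phi_i}[\Psi(\phi_i,\zeta)].$$
The output is $\mathcal M_\phi=\frac1n\sum_{i=1}^n\mathcal M_{\Theta_i,\phi}$. This is a regularized version of the structured perceptron [Collins, 2002] and of herding [Welling, 2009].

The objective (6) is a concave quadratic. Separation from $\mathcal K$ reduces to testing a matrix for positive semidefiniteness. The set $\mathcal K$ is bounded, and the moments of $\mathcal N(0,I/(mN))$ give a strictly feasible rational point. The ellipsoid method therefore solves (6) to the required accuracy in polynomial time [Grötschel *et al.*, 1988].

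We allow real arithmetic for reading and preprocessing examples. Apart from a random rotation in the second part of Theorem 3, examples rounded to a sufficiently fine inverse polynomial precision would serve equally well.

## 4 Generalization

We now bound the error on the logits themselves. Probabilities in this section are over $G$, the training set and the learner's own randomness.

**Theorem 3.** *For all $c,C$ there are $c_2>0$ and a polynomial-time learner with the following guarantee. For every $(c,C)$-sparse network with a $\lambda$-random output layer and $V_0=0$, with probability $1-o(1)$,*
$$\frac1m\mathbb E\|\hat z-z^*\|^2\le\frac1m\mathbb E\big\|\mathbb E[\xi\mid x]\big\|^2+\lambda^2s\,m^{-c_2}. \tag{7}$$
*Suppose also that the law of $\xi$ given $x$ is invariant under orthogonal maps of $\mathcal Z$, as when $\xi=0$. Then, with probability $1-o(1)$,*
$$\mathbb E\|\hat z-z^*\|_\infty^2\le\lambda^2s\,m^{-c_2},$$
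*and the excess risk is at most $\lambda\sqrt s\,m^{-c_2/2}$.*

The first term of (7) measures misspecification and has coefficient one. Zero-mean noise does not appear in the bound. In the second term, $\lambda^2s$ is the variance of a logit, up to the factor $1-1/m$, when $s$ units are fully active. The excess risk thus vanishes whenever the logit scale $\lambda\sqrt s$ is $m^{o(1)}$. As $C$ is arbitrary, $m$ may be an arbitrarily small power of the width $k$.

The next result permits any output layer, provided it is perturbed.

**Theorem 4.** *Consider $(c,C)$-sparse networks with a $\lambda$-random output layer and $\mathbb E[\xi\mid x]=0$. Let $\nu$ be the largest absolute entry of $\Pi V$.*

*(a) For every constant $\epsilon>0$, a polynomial-time learner achieves $\|\hat z_y-z^*_y\|_{L_2}\le\epsilon(s\nu+\lambda)$ for all labels $y$, with probability $1-o(1)$.*

*(b) Suppose that $h(x)\in\{0,1\}^k$ almost surely. For every constant $A>0$, a polynomial-time learner achieves $\|\hat z_y-z^*_y\|_{L_2}\le\lambda m^{-A}$ for all labels $y$, with probability $1-o(1)$. Its excess risk is then at most $\lambda m^{1/2-A}$.*

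Part (a) measures error against $s\nu$, the worst-case bound on a logit. This is a weaker normalization than that of Theorem 3.

The perturbation can be much smaller than the noise. Suppose that $\Pi V_0h$ and $\xi$ have root mean square at most one, and that $s\le m^{1-2c}$. Then $\lambda=2m^{-(1-c)/2}$ satisfies (2), and it changes each logit by a term of standard deviation at most $2m^{-c/2}$.

## 5 Hardness with the Highest Label

We use Assumption 2.1 of Daniely and Vardi [2021], which asserts the existence of local pseudorandom generators with polynomial stretch.

**Assumption 1.** For every constant $A>1$ there are a constant $\kappa$ and a predicate $P:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Draw a uniform seed $a\in\{0,1\}^m$ and $m^A$ independent uniform ordered $\kappa$-tuples $S_i$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(a_{S_i})$ from uniform bits with advantage greater than $1/3$.

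**Theorem 5.** *Under Assumption 1, no polynomial-time learner that sees only highest labels attains excess risk at most $1/20$, with probability at least $0.95$, on all $(\frac12,2)$-sparse networks with an $m^{-1/2}$-random output layer. This holds even with one hidden layer, activations in $\{0,1\}$, $s=1$ and $\xi=0$. If the perturbation $\lambda G$ is removed, the hard networks remain hard for learners that see the whole label distribution.*

The construction adapts that of Daniely and Vardi [2021]. By Theorem 4(b), the same perturbed networks are learned from their label distributions with vanishing excess risk. The perturbation leaves every highest label unchanged with probability $1-o(1)$. The gain therefore comes entirely from the description degrees.

## 6 Conclusion

The rest label description degrees carry a superposed record of the hidden units, and matching low-degree moments suffices to use it. For sparse networks with Gaussian or Gaussian-perturbed output weights, this gives polynomial-time learning under arbitrary input distributions, with noisy degrees and far fewer labels than units. Under Assumption 1, highest labels give no such guarantee for the perturbed class.

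Two questions remain open here. The first is whether real-valued activations can be learned from noisy degrees to arbitrary accuracy $\epsilon$, in time polynomial in $1/\epsilon$. The second is what happens when more than $m$ units are active, so that linear probes fail.

## References

[Awasthi *et al.*, 2024] P. Awasthi, N. Dikkala, P. Kamath, and R. Meka. Learning neural networks with sparse activations. In *COLT*, 2024.

[Bakshi *et al.*, 2019] A. Bakshi, R. Jayaram, and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. In *COLT*, 2019.

[Barak *et al.*, 2015] B. Barak, J. A. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In *STOC*, 2015.

[Boix-Adserà, 2024] E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models. In *EMNLP*, 2002.

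[Daniely and Vardi, 2021] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[Dewasurendra, 2026] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

[Diakonikolas *et al.*, 2026] I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

[Dwork *et al.*, 2021] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *STOC*, 2021.

[Elhage *et al.*, 2022] N. Elhage *et al.* Toy models of superposition. arXiv:2209.10652, 2022.

[Ge *et al.*, 2019] R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. In *ICLR*, 2019.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE TKDE*, 28(7):1734–1748, 2016.

[Goel *et al.*, 2017] S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. In *COLT*, 2017.

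[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hazan and Ma, 2016] E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. In *NeurIPS*, 2016.

[Hinton *et al.*, 2015] G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[Joshi *et al.*, 2026] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. In *ICLR*, 2026.

[Lasserre, 2001] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[Raghunathan *et al.*, 2018] A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. In *NeurIPS*, 2018.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

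[Wang and Geng, 2019] J. Wang and X. Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

[Wang and Geng, 2021] J. Wang and X. Geng. Learn the highest label and rest label description degrees. In *IJCAI*, 2021.

[Welling, 2009] M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.

## Supplementary Material

### A Proof of Theorem 1

Apply (3) to a convex polynomial $g$ of degree at most $2N$ minus a tangent line. This gives Jensen's inequality:
$$g(\mathcal M[u\cdot\zeta])\le\mathcal M[g(u\cdot\zeta)]. \tag{8}$$

The tensor $\mathcal M[(1,\zeta)^{\otimes2N}]$, reshaped as a square matrix, is positive semidefinite with trace at most $(2\Lambda)^{2N}$. Its Euclidean norm is therefore at most $(2\Lambda)^{2N}$. It follows that $\|\mathcal M[\Psi(\phi,\zeta)]\|\le K$. Applying (8) to $g(a)=a^{2N}$ and all unit vectors $u$ also gives $\|\mathcal M[\zeta]\|\le2\Lambda$.

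**Lemma 1.** *With probability at least $1-\delta$, (4) holds and*
$$\big\|\mathbb E\,\Psi(\phi,z)-\mathbb E\,\mathcal M_\phi[\Psi(\phi,\zeta)]\big\|\le\eta. \tag{9}$$

*Proof.* Write $\mu_i(\phi)=\mathcal M_{\Theta_i,\phi}[\zeta]$ and $r_i=\langle\mu_i(\phi_i),z_i-\mu_i(\phi_i)\rangle$. Then $\|\Delta_i\|\le2K$, $|r_i|\le6\Lambda^2\le K$ and $r_i\le\Lambda^2/4$.

Mix $\mathcal M_{\Theta_i,\phi_i}$ with evaluation at $z_i$, giving the latter weight $\gamma$. The mixture lies in $\mathcal K$, so it improves (6) by at most $\gamma^2$:
$$\gamma^2\langle\Theta_i,\Delta_i\rangle-\gamma r_i-\tfrac{\gamma^2}2\|z_i-\mu_i(\phi_i)\|^2\le\gamma^2 .$$
Hence $\langle\Theta_i,\Delta_i\rangle\le r_i/\gamma+6\Lambda^2$. Expanding $\|\Theta_i+\Delta_i\|^2$ and summing,
$$0\le\|\Theta_{n+1}\|^2\le\frac2\gamma\sum_ir_i+5nK^2 .$$
The left inequality gives $\frac1n\sum_ir_i\ge-\eta/4$. The right one gives $\|\Theta_{n+1}\|^2\le nK^3/\eta$, so $\|\frac1n\sum_i\Delta_i\|\le\eta/2$.

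Subtract from $\Delta_i$ and $r_i$ their expectations given the earlier examples. The averages of the resulting martingale differences have second moments at most $4K^2/n$ and $K^2/n$. By Chebyshev's inequality, with probability at least $1-\delta$ their norms are at most $\eta/2$ and $\eta/4$, respectively. On this event, (9) holds and
$$\frac1n\sum_i\mathbb E\langle\mu_i(\phi),z-\mu_i(\phi)\rangle\ge-\eta/2 ,$$
where the expectation is over a fresh example.

Put $\bar z=\mathbb E[z\mid\phi]$. Since $\langle\mu,\bar z-\mu\rangle\le\frac12(\|\bar z\|^2-\|\mu\|^2)$, we get $\frac1n\sum_i\mathbb E\|\mu_i\|^2\le\mathbb E\|\bar z\|^2+\eta$. Convexity and $\eta\le\epsilon$ give (4). ∎

Define
$$R(t,a)=a^\alpha(a-t)^\beta,\qquad Q(t,a)=2R(t,a)^2-\int_0^aR(t,b)\,db .$$

**Lemma 2.** *For real $t,a$, let $e=|a-\sigma(t)|$ and $\bar R=(\sigma(t)+e)^\alpha(\sigma(-t)+e)^\beta$. Then*
$$(e/6)^N-2\ \le\ Q(t,a)-Q(t,\sigma(t))\ \le\ 3\bar R^2+1 .$$

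*Proof.* We have $R\ge0$ and $R(t,\sigma(t))=0$. With $R=R(t,a)$, the middle expression equals
$$2R^2-\int_{\sigma(t)}^aR(t,b)\,db .$$

For $b$ between $\sigma(t)$ and $a$, we have $|b|\le\sigma(t)+e$ and $|b-t|\le\sigma(-t)+e$. Thus $R(t,b)\le\bar R$. Also $e\le\bar R^{1/N}$. The expression is therefore at most $2\bar R^2+\bar R^{1+1/N}\le3\bar R^2+1$.

For the lower bound, first let $a\ge\sigma(t)$. The function $R(t,\cdot)$ increases beyond its larger root $\sigma(t)$, and $e^N\le R$. So the integral is at most $eR\le R^{1+1/N}\le R^2+1$. The expression is at least $R^2-1\ge R-2\ge e^N-2$.

Now let $a<\sigma(t)$. The expression is at least $\int_a^{\sigma(t)}R(t,b)\,db$. For any real $r$, the average of $\ln|b-r|$ over an interval of length $e$ is smallest when $r$ is the midpoint. There it equals $\ln(e/2)-1\ge\ln(e/6)$. Apply this to each of the $N$ linear factors of $R$, and use Jensen's inequality for the exponential. The integral is at least $e\,(e/6)^N\ge(e/6)^N-1$. ∎

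*Proof of Theorem 1.* Assume the event of Lemma 1 and fix $u,w$. Let $\theta$ be the maximum in (5), and put
$$t'=w\cdot\phi/\theta,\qquad a(\zeta)=u\cdot\zeta/\theta .$$

The polynomial $R(t',a)^2$ is a product of $2N$ factors of the form $a$ or $a-t'$. Moreover,
$$\int_0^aR(t',b)\,db=\int_0^1a\,(va)^\alpha(va-t')^\beta\,dv$$
is an average of products of $N+1$ linear factors. Each monomial $t'^ia^j$ with $i,j\le2N$ is a linear functional of $\Psi$ of norm at most $(\Lambda/\epsilon)^{i+j}$. Expanding the products shows that $Q(t',a(\zeta))=\langle T,\Psi(\phi,\zeta)\rangle$ for a tensor $T$ with
$$\|T\|\le3(2\Lambda/\epsilon)^{2N}=1/\eta .$$
By (9),
$$\mathbb E\,\mathcal M_\phi[Q(t',a(\zeta))]\le\mathbb E\,Q(t',a(z))+1 .$$

For fixed $\phi$, the lower bound of Lemma 2 is a univariate polynomial inequality of degree $2N$, because $N$ is even. By (3), it is preserved by $\mathcal M_\phi$. Combining this with (8) and the upper bound of Lemma 2,
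$$\mathbb E\Big(\frac{u\cdot\hat z-\sigma(t)}{6\theta}\Big)^N\le3+\mathbb E\big[Q(t',a(z))-Q(t',\sigma(t'))\big]\le7 .$$
The last step holds because $\bar R$ is homogeneous of degree $N$, so the choice of $\theta$ makes its second moment at most one after rescaling. Since $N\ge4$ and $6\cdot7^{1/4}<10$, (5) follows. The running time follows from Section 3.3. ∎

### B Proof of Theorem 2

Put $B=m^{2C+1}$, so that $-B\le t_j\le1$. Define $\tau_0=c$ and, for $l=1,\dots,C$,
$$\kappa_l=1+\Big\lceil\frac{4C+2}{\tau_{l-1}}\Big\rceil,\qquad\tau_l=\frac{\tau_{l-1}}{4(\kappa_l+1)} .$$
Let $c_1=\tau_C$, which does not depend on $p$.

Choose the degrees backwards. Take an even $\beta_C\ge p$, and set
$$\alpha_l=\kappa_l\beta_l,\qquad N_l=\alpha_l+\beta_l,\qquad\beta_{l-1}=2N_l,\qquad p'=2N_1 .$$
Stage $l$ uses $\alpha_l$, $\beta_l$, $\epsilon=\delta=1/m$ and $\Lambda_l=3^l(1+C)m^C$. This $\Lambda_l$ bounds the norm of its features, since $\|\hat z^{(l-1)}\|\le2\Lambda_{l-1}$. The total time is polynomial, and all stages satisfy Theorem 1 with probability at least $1-C/m$.

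We show by induction that, for every unit $j$ in the first $l$ layers,
$$\|u_j\cdot\hat z^{(l)}-h_j\|_{L_{N_l}}\le m^{-\tau_l}.$$
The claim is vacuous for $l=0$. Fix $l\ge1$ and such a unit, and drop the subscript $l$ from $\alpha,\beta,\kappa,N$. Define
$$\hat t=w_j\cdot x+\sum_ib_{ji}\,u_i\cdot\hat z^{(l-1)} .$$
This is a linear function of the stage's features, with coefficient norm at most $\Lambda_l$. By induction, $\|\hat t-t_j\|_{L_{2N}}\le Cm^{-\tau_{l-1}}$. Therefore $f=|u_j\cdot z-h_j|+2|\hat t-t_j|$ satisfies
$$\|f\|_{L_{2N}}\le(1+2C)m^{-\tau_{l-1}}\le\rho:=m^{-\tau_{l-1}/2}.$$

With $e=|u_j\cdot z-\sigma(\hat t)|$, we have $\sigma(\pm\hat t)+e\le\sigma(\pm t_j)+f$. Separating the cases $t_j\ge0$ and $t_j<0$,
$$(\sigma(\hat t)+e)^\alpha(\sigma(-\hat t)+e)^\beta\le(1+f)^\alpha f^\beta+f^\alpha(B+f)^\beta .$$
Our choice of $\kappa$ ensures $\rho^\kappa B\le\rho$. By Hölder's inequality, the $L_2$-norm of the right side is at most
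$$2^\alpha\rho^\beta+\rho^\alpha(2B)^\beta\le2^N\rho^\beta .$$
Theorem 1 now gives
$$\|u_j\cdot\hat z^{(l)}-h_j\|_{L_N}\le20\rho^{1/(\kappa+1)}+\rho\le21m^{-2\tau_l}\le m^{-\tau_l}.$$
This completes the induction. Finally, the features of the last stage include $x$ and are a function of $x$, so (4) holds as stated. ∎

### C Proof of Theorem 3

Divide all logits and the noise by $\lambda\sqrt{m-1}$. In these units,
$$z=z_0+\sum_jh_jv_j,\qquad\|z_0\|\le2m^{(1-c)/2}.$$
Here $z_0$ is the rescaled $\Pi V_0h+\xi$. The $v_j$ are independent Gaussian vectors in $\mathcal Z$ with covariance $\Pi/(m-1)$, and they are independent of $(x,z_0)$.

**Lemma 3.** *For every constant $p'$, with probability $1-o(1)$ over $G$, all $j$ satisfy*
$$\|v_j\|\le2,\qquad\|v_j\cdot z-h_j\|_{L_{p'}}\le m^{-c/3}.$$

*Proof.* The first claim follows from a chi-squared tail bound and a union bound. For the second, fix $(x,\xi)$ and write
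$$v_j\cdot z-h_j=(\|v_j\|^2-1)h_j+v_j\cdot y,\qquad y=z_0+\sum_{i\ne j}h_iv_i .$$
Fix a constant $r\ge p'$ with $r>6C/c$, and take $L_r$-norms over $G$. The first term has norm $O(m^{-1/2})$. Given $y$, the second is a centered Gaussian with variance $\|y\|^2/(m-1)$. The norm of $\|y\|$ is $O(\|z_0\|+\|h\|)=O(m^{(1-c)/2})$. Hence
$$\mathbb E_G|v_j\cdot z-h_j|^r=O(m^{-cr/2}).$$
Average over $(x,\xi)$ and apply Markov's inequality over $G$. The claim fails for a given $j$ with probability $O(m^{-cr/6})$, which is $o(1/k)$. ∎

On this event, $\|z\|\le m^2$ almost surely. So Theorem 2 applies with constants $(c/3,C+1)$ and probes $u_j=v_j$. Take any constant $p\ge2C/c_1$, so that $k^{1/p}\le m^{c_1/2}$. With probability $1-o(1)$,
$$\Big\|\max_j|v_j\cdot\hat z-h_j|\Big\|_{L_p}\le m^{-c_1/2},\qquad\Big\|\max_j|v_j\cdot z-h_j|\Big\|_{L_p}\le m^{-c_1/2}. \tag{10}$$
So far we have not used $V_0=0$.

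*The bound (7).* Now $z^*=\sum_jh_jv_j$. Write $\bar z=\mathbb E[z\mid x]$. By (4),
$$\begin{aligned}\mathbb E\|\hat z-z^*\|^2&\le\mathbb E\big[\|\bar z\|^2-2\langle\hat z,z^*\rangle+\|z^*\|^2\big]+\tfrac1m\\&=\mathbb E\|\bar z-z^*\|^2+2\,\mathbb E\langle z^*,z-\hat z\rangle+\tfrac1m .\end{aligned}$$
Since $\sum_jh_j\le s$, (10) gives
$$\mathbb E\langle z^*,z-\hat z\rangle=\mathbb E\sum_jh_j\,v_j\cdot(z-\hat z)\le2s\,m^{-c_1/2}.$$
Restoring the units proves (7) with exponent $c_1/3$. Replacing $\hat z$ by $\Pi\hat z$ does not increase the error, so we may take $\hat z\in\mathcal Z$.

*The maximum norm.* The learner draws a uniformly random orthogonal map $O$ of $\mathcal Z$. It trains on the pairs $(x_i,Oz_i)$, obtains $\hat z'$, and outputs $O^\top\hat z'$. This leaves (7) valid for every admissible noise, because the rotated problem satisfies the same assumptions given $O$.

For invariant noise, the joint law of $O\Pi G$ and the pairs $(x_i,O\xi_i)$ does not depend on $O$. The error function $r(x)=\hat z'(x)-Oz^*(x)$ is determined by these variables, so it is independent of $O$. The noise has conditional mean zero. Thus, with probability $1-o(1)$,
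$$\mathbb E_x\|r(x)\|^2\le m\lambda^2s\,m^{-c_1/3}.$$
For a fixed $r\in\mathcal Z$, the vector $O^\top r$ is uniform on a sphere in $\mathcal Z$. Its coordinates are sub-Gaussian, so $\mathbb E_O\|O^\top r\|_\infty^2$ is at most a constant times $\|r\|^2\ln m/m$. Markov's inequality over $O$ proves the second claim with $c_2=c_1/4$. The excess risk bound follows from (1). ∎

### D Proof of Theorem 4

Run the staged learner of Section C, without the rotation. Put $\hat h_j=v_j\cdot\hat z$ and $\omega=\max_j|\hat h_j-h_j|$. By (10), $\|\omega\|_{L_p}\le m^{-c_1/2}$. Since $c_1$ does not depend on $p$, we may choose a polynomial $F$ using $c_1$ and then require $p\ge2\deg F$. Below, $C_F$ is a constant depending only on $F$.

For (a), take integers $\ell\ge2(C+1)/c_1$ and $r\ge4\ell/\epsilon$, and let
$$F(a)=a\big(1-(1-a)^r\big)^\ell .$$
On $[0,1]$ we have $0\le a-F(a)\le\ell a(1-a)^r\le\ell/r$. Also, $F$ vanishes to order greater than $\ell$ at zero. Expand $F$ around $h_j$, treating the at most $s$ active units separately from the others:
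$$\sum_j|F(\hat h_j)-h_j|\le\frac{s\ell}r+C_F\big(s\omega+k\omega^\ell+k\omega^{\deg F}\big).$$
The right side has $L_2$-norm at most $\epsilon s/2$ for large $m$.

For (b), let $F(a)=(1-(1-a)^\ell)^\ell$. Then $F$ vanishes to order $\ell$ at zero, and $F-1$ vanishes to order $\ell$ at one. Hence
$$\sum_j|F(\hat h_j)-h_j|\le C_Fk\big(\omega^\ell+\omega^{\deg F}\big).$$
For a large enough constant $\ell$, the right side has $L_2$-norm at most $m^{-A-C-2}$.

With probability $1-o(1)$ we have $\nu\le\lambda m^{C+1}$. In the original units, consider
$$g_y(x)=\sum_j(\Pi V)_{yj}\,F(\hat h_j(x)).$$
It satisfies $\|g_y-z^*_y\|_{L_2}\le\epsilon s\nu/2$ in case (a), and $\|g_y-z^*_y\|_{L_2}\le\lambda m^{-A-1}$ in case (b). Moreover, $g_y/\lambda$ is a polynomial of constant degree in the rescaled prediction $\hat z(x)$, with polynomially bounded coefficients.

On fresh examples, regress $z_y/\lambda$ on the monomials of $\hat z(x)$ up to that degree. Use the squared loss and a coefficient ball of polynomial radius that contains $g_y/\lambda$. This is a convex problem with polynomially bounded domain and Lipschitz constant.

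After $n'$ steps, averaged projected stochastic gradient descent has expected excess loss $\mathrm{poly}(m)/\sqrt{n'}$ over the best point of the ball [Shalev-Shwartz and Ben-David, 2014, Chapter 14]. By Markov's inequality and a union bound, polynomial $n'$ makes all $m$ excess losses smaller than any fixed inverse power of $m$, with probability $1-o(1)$.

Since $\mathbb E[z_y\mid x]=z_y^*$, the squared loss differs by a constant from the squared $L_2$-distance to $z_y^*$. The regression outputs, multiplied by $\lambda$, therefore satisfy the error bounds in (a) and (b). The excess risk bound follows from (1) and $\|\cdot\|_\infty\le\|\cdot\|$. ∎

### E Proof of Theorem 5

Suppose that such a learner uses at most $m^{A-1}$ examples, for an integer $A>1$. Take $\kappa$ and $P$ from Assumption 1.

Encode a uniform tuple $S$ by $\kappa$ one-hot blocks $(x_{i,l})_{l\in[m]}$ and a constant coordinate. For each $b\in\{0,1\}^\kappa$, define a unit
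$$h_b(x)=\sigma\Big(\sum_{i=1}^\kappa\sum_{l=1}^mx_{i,l}\,\mathbb I(a_l=b_i)-\kappa+1\Big)=\mathbb I(a_S=b).$$
Exactly one unit is active. Let column $b$ of $V_0$ have the entry $2\ln m$ at label $1+P(b)$ and zeros elsewhere. For large $m$, Definitions 1 and 2 hold with $c=\frac12$, $C=2$ and $\lambda=m^{-1/2}$.

With probability $1-o(1)$, all entries of $\lambda G$ are at most one in absolute value. On this event, the highest label of every instance is $1+P(a_S)$, and its degree is $1-O(1/m)$.

Given challenge tuples and bits, feed the first $m^{A-1}$ of them to the learner as instances and highest labels. Accept if its classifier predicts the bit of the last tuple. Stop and reject if the learner or its classifier exceeds its time bound.

In the pseudorandom case, the learner succeeds with probability at least $0.95-o(1)$. Its classifier then misses the highest label with probability at most $1/20+o(1)$. We therefore accept with probability at least $0.95^2-o(1)$. In the uniform case, the last bit is independent of the prediction, so we accept with probability at most $1/2$. The advantage exceeds $1/3$, which contradicts Assumption 1.

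Without the perturbation, label $1+P(a_S)$ has degree $m^2/(m^2+m-1)$ and every other label has degree $1/(m^2+m-1)$. The whole label distribution can then be computed from the challenge bit, and the same reduction applies. ∎
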